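\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mht}{\hat\mu_{\mathrm{HT}}}
\newcommand{\mor}{\hat\mu_{\mathrm{or}}}
\newcommand{\msp}{\hat\mu_{\mathrm{sp}}}
\newcommand{\mnet}{\hat\mu_{\mathrm{net}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Adaptive normalization under arbitrary dependence:\\ minimax rates and root-$n$ estimation in network experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse probability weighted (IPW) estimators are usually normalized by the number of units or by the sum of the weights. Khan and Ugander showed that, under independent sampling, learning the normalization from the data lowers the asymptotic variance by a constant factor. We show that under dependent sampling it changes the rate of convergence. If the covariance matrix of the weights has eigenvalues $\nu_1\ge\nu_2\ge\cdots$, the Horvitz--Thompson estimator is guaranteed the rate $\sqrt{\nu_1/n}$. We prove that the minimax rate in probability, over all designs obeying these eigenvalue bounds, is $\min_k\{1/k+(\nu_1+\cdots+\nu_k)/n\}$. One tuning-free normalization attains the minimax failure probability, up to an absolute constant, at every accuracy. We then turn to Bernoulli experiments on networks, where the variance of IPW estimators of spillover effects can grow in proportion to the degree. Normalizing each unit by the treatments of its non-neighbors gives an exactly unbiased estimator whose variance is governed by a convex graph parameter instead. For independent-edge random graphs with comparable expected degrees well above $\log n$ and edge probabilities at most $c/\log n$, this variance is $O(1/n)$ uniformly over bounded outcomes. No low-rank structure and no knowledge of the graph model is needed.
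\end{abstract}

\section{Introduction}

Suppose we wish to estimate the average $\mu$ of responses $y_1,\dots,y_n$, and see $y_i$ only when an indicator $I_i$ with known mean $p_i$ equals one. With $w_i=I_i/p_i$, $\hat S=\sum_i w_iy_i$ and $\hat n=\sum_iw_i$, the two usual estimators are the Horvitz--Thompson estimator $\mht=\hat S/n$ \cite{ht} and the H\'ajek estimator $\hat S/\hat n$. Both belong to the family of Trotter and Tukey \cite{tt},
\begin{equation}\label{eq:tt}
\frac{\hat S}{(1-\lambda)n+\lambda\hat n},\qquad\lambda\in\R .
\end{equation}
Khan and Ugander \cite{ku} proved that, for independent indicators, the best $\lambda$ can be learned from the sample at no asymptotic cost. They call this \emph{adaptive normalization}, and the first open direction they name is to allow dependent indicators.

Dependence arises in multistage surveys, in restricted randomization, and in network experiments, where units with a common neighbor have correlated exposures. In these settings the choice of normalization can determine the rate of convergence. We prove four results.

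\begin{enumerate}
\item Under any design, the best normalization by $d$ statistics can be learned at a cost of at most $(\nu_1+\cdots+\nu_d)/n$, where $\nu_j$ is the $j$th eigenvalue of $\cov(w)$. This is sharp to within a factor of three (Theorem~\ref{thm:oracle}).
\item If the sample also chooses $d$, the resulting estimator is minimax optimal among all estimators, for every spectrum and at every accuracy (Theorem~\ref{thm:minimax}).
\item Khan and Ugander note that the normalizing coefficient could itself be adaptively normalized, and set that recursion aside. Its limit matches the best normalization at that normalization's own rate, as long as the statistics say little about any single weight (Theorem~\ref{thm:full}).
\item In network experiments, a unit-by-unit version of the recursion is exactly unbiased. On a broad class of graphs it removes the degree from the variance altogether (Theorem~\ref{thm:net} and Corollary~\ref{cor:random}).
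\end{enumerate}

\paragraph{Motivation: normalization can change the rate.}
Toss a fair coin $U=\pm1$. Given $U$, sample units independently, at rate $(1+gU)/2$ in the first half of the population and at rate $1/2$ in the second, where $n^{-1/2}\ll g\ll1$. Every $p_i$ equals $1/2$. Let $y_i=1$ on the first half and $y_i=0$ on the second. For fixed $\lambda$, the error of \eqref{eq:tt} is
\[
\frac{(2-\lambda)gU/4}{1+\lambda gU/2}+O_P(n^{-1/2}).
\]
The Horvitz--Thompson and H\'ajek estimators have error of order $g$. So does the estimator of \cite{ku}, which equals H\'ajek's when the $p_i$ are equal. Only $\lambda=2$ gives the rate $n^{-1/2}$, and if the responses of the two halves are swapped, only $\lambda=0$ does. The normalization must therefore be learned, and learned accurately enough to preserve the faster rate.

\subsection{Related work}

The design-optimal regression estimator is due to Montanari \cite{montanari}. Middleton \cite{middleton} and Chang \cite{chang} develop it for general experiments, and establish asymptotic equivalence with the oracle for a fixed number of covariates and suitably bounded dependence. Zhao \cite{zhao} treats standard variance reduction methods as control variates and constructs optimal ones. Our one-step estimator \eqref{eq:one} is of this known type. What is new in Theorem~\ref{thm:oracle} is a sharp finite-sample bound with no condition on the design. The estimator \eqref{eq:full} is a linear version of Till\'e's weighting by conditional inclusion probabilities \cite{tille}.

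The largest eigenvalue is the customary measure of a design's robustness \cite{efron,gsw}. Aronow and Lopatto \cite{al} study minimax estimation of bounded responses among unbiased estimators. Chen, Valiant and Valiant \cite{cvv} compute, for a given design, nearly optimal weights for worst-case squared error. We know of no earlier characterization of the attainable error in terms of the whole spectrum.

For networks we use the exposure framework of \cite{ugander,as}, in which the usual variance bounds grow with the degrees. One response is to change the design \cite{ugander,conflict}; we keep the Bernoulli design and change the weights. The closest idea is the principal component balancing of Li and Wager \cite{lw}, who remove leading eigenvectors of the graph to estimate an indirect effect. We borrow from them the principle that leading eigenvectors are the directions to correct. Their estimand is different, and they assume a low-rank graphon and a smooth outcome model. Theorem~\ref{thm:net} holds for a fixed graph of any rank. Its graph parameter is modeled on Lov\'asz's theta function \cite{lovasz}.

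\section{Problem formulation and notation}

The responses $y\in[-1,1]^n$ are fixed, and $\mu=n^{-1}\sum_iy_i$. A \emph{design} is the known law of an observed random element $Z$ that determines $I_1,\dots,I_n$. We require only that $p_i=\E I_i>0$. An \emph{estimator} is any function of the design, of $Z$, and of the observed responses.

Let $\Omega=\cov(w)$, which is determined by the first- and second-order inclusion probabilities. Its eigenvalues are $\nu_1\ge\cdots\ge\nu_n$. We put $\nu_j=0$ for $j>n$ and
\[
V_k=\nu_1+\cdots+\nu_k .
\]
Thus $\var(\mht)=y^\top\Omega y/n^2\le\nu_1/n$. In lower bounds, $\nu$ is a given nonincreasing nonnegative sequence, and $\mathcal P(\nu)$ is the set of designs whose $j$th eigenvalue is at most $\nu_j$ for all $j$.

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. For a random variable, $\|X\|_2=(\E X^2)^{1/2}$. The letters $c,C$ denote positive absolute constants.

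\section{Adaptive normalization under dependence}

This section treats arbitrary designs. Proofs are in Appendix~\ref{app}.

\subsection{The optimal normalization}

To first order, \eqref{eq:tt} equals $\mht-\lambda\mu(\hat n/n-1)$, so choosing $\lambda$ amounts to regressing $\mht$ on $\hat n$. We allow any $d$ square-integrable functions of $Z$ in place of $\hat n$, and call them \emph{controls}. After discarding redundant ones, we standardize them to a vector $U$ with mean zero and identity covariance. Set
\[
G=\E[(w-\mathbf 1)U^\top],\qquad \xi=GU,\qquad \rho=w-\mathbf 1-\xi .
\]
Then $1+\xi_i$ is the best linear predictor of $w_i$ from the controls, and $\cov(\rho)=\Omega-GG^\top$. The variance of $\mht-\beta^\top U$ is smallest at $\beta^*=G^\top y/n$. This gives the \emph{oracle}
\[
\mor=\mht-\frac1n\sum_i\xi_iy_i=\mu+\frac1n\sum_i\rho_iy_i ,
\]
which involves unobserved responses.

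\subsection{Estimating the normalization from the data}

Each coordinate of $\beta^*$ is a population mean, so it can be estimated by IPW. This yields
\begin{equation}\label{eq:one}
\hat\mu_1=\frac1n\sum_iw_i(1-\xi_i)\,y_i .
\end{equation}
For independent indicators and the single control $\hat n$, this is the estimator of \cite{ku}, with their estimate of $n^{-1}\sum_i(1-p_i)/p_i$ replaced by its known value.

\begin{theorem}\label{thm:oracle}
(i) For every design, every set of $d$ controls and every $y\in[-1,1]^n$,
\[
\E|\hat\mu_1-\mor|\le V_d/n .
\]
(ii) If $0<d\lceil V_d\rceil\le n$, there is a design in $\mathcal P(\nu)$, with at most $d$ controls, under which every estimator $\tilde\mu$ has $\max_y\E|\tilde\mu-\mor|\ge V_d/(3n)$.
\end{theorem}

For $d=1$ the cost of learning the normalization is $\nu_1/n$, the square of the rate guaranteed for $\mht$. Inclusion probabilities of order three and higher play no role.

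\subsection{Minimax optimality}

The design suggests its own controls. Let $\Pi_d$ be the projection onto the top $d$ eigenvectors of $\Omega$. Using the top $d$ principal components of $w$ as controls gives $\xi=\xi^{(d)}:=\Pi_d(w-\mathbf 1)$. We let the sample choose $d$. Define
\[
d_m=\#\{j:\nu_j>2^{-m}\nu_1\},\qquad \mathcal D=\{d_0,d_1,\dots\},\qquad
\hat d=\max\{d\in\mathcal D: d\,\|\xi^{(d)}\|^2\le n\}.
\]
The set $\mathcal D$ is finite and contains $d_0=0$, so $\hat d$ exists. The \emph{spectrally normalized} estimator is
\[
\msp=\frac1n\sum_iw_i\bigl(1-\xi_i^{(\hat d)}\bigr)y_i .
\]
It uses only first- and second-order inclusion probabilities.

\begin{theorem}\label{thm:minimax}
For $1/n\le\epsilon<1$, let $\Psi(\epsilon)=\min\{1,\ V_{\lfloor1/\epsilon\rfloor}/(n\epsilon)\}$. For every $n$, every $\nu$ and every such $\epsilon$,
\[
\frac{\Psi(\epsilon)}{50}\ \le\ \inf_{\tilde\mu}\ \sup_{\mathcal P(\nu),\,y}\P(|\tilde\mu-\mu|>\epsilon)\ \le\ \sup_{\mathcal P(\nu),\,y}\P(|\msp-\mu|>\epsilon)\ \le\ 200\,\Psi(\epsilon).
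\]
The infimum is over all estimators, including those that know $\epsilon$ and the entire design. The lower bound already holds for a design with all $p_i\ge1/2$.
\end{theorem}

To read off the rate, put
\[
\epsilon_n=\min_{k\ge1}\Bigl\{\frac1k+\frac{\nu_1+\cdots+\nu_k}{n}\Bigr\},
\]
and suppose $1/n\ll\epsilon_n\ll1$. For $t\ge1$, the minimizing $k$ is at least $1/(t\epsilon_n)$, so $\Psi(t\epsilon_n)\le1/t$. For $k=\lfloor4/\epsilon_n\rfloor$ we have $1/k\le\epsilon_n/2$, hence $V_k/n\ge\epsilon_n/2$ and $\Psi(\epsilon_n/4)=1$. So $\epsilon_n$ is the minimax rate in probability.

For a flat spectrum, $\epsilon_n$ is of order $\sqrt{\nu_1/n}$. If a fixed number of eigenvalues are large and the rest are of order one, it is of order $\nu_1/n+n^{-1/2}$. Such eigenvalues cost nothing until they exceed $\sqrt n$.

Squared error does not reveal this. Taking $\epsilon=1/2$ shows that the minimax mean squared error over $\mathcal P(\nu)$ is of order $\min\{1,\nu_1/n\}$. The cause is an event of probability about $\nu_1/n$ on which half the population is missed.

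\subsection{Iterating the normalization}

In the example of the introduction, with the coin as the control, $\hat\mu_1$ has error $-g^2/2+O_P(n^{-1/2})$. The loss comes from estimating $\beta^*$ by Horvitz--Thompson. Define $\hat\mu_m$ recursively by estimating each coordinate of $\beta^*$ with $\hat\mu_{m-1}$ instead. By induction,
\[
\hat\mu_m=\frac1n\sum_iw_i\bigl(1-\xi_i+\xi_i^2-\cdots+(-\xi_i)^m\bigr)y_i .
\]
In the example its error is $\pm g^{m+1}/2+O_P(n^{-1/2})$, so no fixed depth reaches the oracle rate for all $g$. We therefore sum the series, with a safeguard in the denominator:
\begin{equation}\label{eq:full}
\hat\mu_\infty=\frac1n\sum_i\frac{w_iy_i}{\max\{1+\xi_i,\ 1/2\}} .
\end{equation}

\begin{theorem}\label{thm:full}
Fix any design and any $d$ controls. Let $s^2=\max_{y\in[-1,1]^n}\var(\mor)$ and $\gamma^2=d\max_i\var(\xi_i)$. For every $y\in[-1,1]^n$ and $t>0$,
\[
\P\bigl(|\hat\mu_\infty-\mor|>ts\bigr)\le4\gamma^2+3\gamma/t .
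\]
\end{theorem}

Thus $\hat\mu_\infty=\mor+o_P(s)$ whenever $\gamma\to0$, however slowly $\mht$ converges. For the single control $\hat n$, we have $\gamma=\max_i|\cov(w_i,\hat n)|/\var(\hat n)^{1/2}$. If the $p_i$ are bounded below, it is enough that $\max_i|\mathrm{corr}(I_i,\hat n)|\to0$. This holds in the example, where $s=O(n^{-1/2})$.

\section{Applications}

\subsection{ATE estimation}

Let $Z\in\{0,1\}^n$ be a treatment vector with any known law and nondegenerate marginals, and let $y_i(1),y_i(0)\in[-1,1]$. Regard the $2n$ numbers $y_i(1)$ and $-y_i(0)$ as a population with indicators $Z_i$ and $1-Z_i$. The average treatment effect (ATE) is twice its mean, so our upper bounds apply.

In particular, take as controls the sums of the weights in the two arms. By Theorem~\ref{thm:oracle}, the ATE estimator $2\hat\mu_1$ is within $(\nu_1+\nu_2)/n$, in expected absolute difference, of the best joint normalization of the two arms. Here $\nu_1,\nu_2$ refer to the $2n$ stacked weights. This extends the joint normalization of \cite[Appendix C]{ku} to every design.

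\subsection{Network experiments}

Let the units be the vertices of a simple graph, with $n\ge2$, neighborhoods $N_i$ and degrees $D_i$. The treatments $Z_j$ are i.i.d.\ Bernoulli$(\alpha)$ with $0<\alpha<1$. The indicator $I_i$ records whether unit $i$ receives an exposure of interest, such as ``untreated, with most neighbors treated'', and $y_i$ is its outcome under that exposure. A direct or spillover effect is a difference of two such means, so it suffices to estimate one. Put $L=\lceil\log_2n\rceil$ and $K=4L$.

\begin{assumption}[Anonymous exposures and overlap]\label{as:net}
For every $i$, we have $I_i=f_i(Z_i,\sum_{j\in N_i}Z_j)$ for a known function $f_i$, $p_i\ge\delta>0$, and $D_i\ge2K$.
\end{assumption}

A graph with many communities gives $\Omega$ many large eigenvalues, and then a few global controls are not enough. We give each unit its own control, made from the treatments of its \emph{non-neighbors}.

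Let $B$ be the matrix with rows $b_i=\mathbf 1_{N_i}/\sqrt{D_i}$. Choose a matrix $Q$, with rows $q_i$, that attains
\begin{equation}\label{eq:theta}
\vartheta=\min\Bigl\{\|B-Q\|^2:\ Q_{ij}=0\text{ for }j\in N_i\cup\{i\},\quad\|q_i\|^2\le\frac{\delta}{256K}\text{ for all }i\Bigr\}.
\end{equation}
This is a convex program that depends only on the observed graph and on $\delta$. Since $b_i$ and $q_i$ have disjoint supports, $\vartheta\ge1$.

Let $\zeta_j=(Z_j-\alpha)/\sqrt{\alpha(1-\alpha)}$. For $v\in\R^n$ define $H_0(v)=1$ and
\[
H_k(v)=\sum_{j_1,\dots,j_k\text{ distinct}}v_{j_1}\zeta_{j_1}\cdots v_{j_k}\zeta_{j_k}.
\]
This is $k!$ times an elementary symmetric polynomial, so it can be computed in $O(nk)$ operations. By symmetry in the neighbors, there are known coefficients $W_{ia}$, with $W_{i0}=1$, such that
\[
\E[w_i\mid (Z_j)_{j\in N_i}]=\sum_{a=0}^{D_i}W_{ia}H_a(b_i).
\]
Let $\sum_k\phi_{ik}t^k$ be the reciprocal of the power series $\sum_aW_{ia}t^a$. Our estimator is
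\[
\mnet=\frac1n\sum_iw_iM_i\,y_i,\qquad M_i=\sum_{k=0}^K\phi_{ik}H_k(q_i).
\]
The factor $M_i$ plays the part of $1/(1+\xi_i)$ in \eqref{eq:full}. To first order, it replaces the fluctuation $W_{i1}b_i^\top\zeta$ of the weight by $W_{i1}(b_i-q_i)^\top\zeta$. The reciprocal series makes the same cancellation at every order up to $K$.

\begin{theorem}\label{thm:net}
Under Assumption~\ref{as:net}, for every graph and every $y\in\R^n$, the estimator $\mnet$ is unbiased and
\[
\var(\mnet)\le\frac{C\vartheta}{\delta n}\cdot\frac1n\sum_iy_i^2 .
\]
\end{theorem}

The choice $Q=0$ gives $\mht$, and for a $D$-regular graph $\|B\|^2=D$. The minimum in \eqref{eq:theta} can be far smaller.

\begin{corollary}\label{cor:random}
Suppose the edges are independent, with arbitrary probabilities $P_{ij}\le c\delta/\log n$. Suppose the expected degrees lie in $[D/C_0,D]$, where $C_0$ is fixed and $D/\log n\to\infty$. With probability tending to one, the graph has minimum degree at least $2K$ and $\vartheta\le CC_0$. On such a graph,
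\[
\E(\mnet-\mu)^2\le\frac{CC_0}{\delta n}
\]
for all anonymous exposures with $p_i\ge\delta$ and all $y\in[-1,1]^n$.
\end{corollary}

The corollary covers sparse graphon models, latent space models, and block models with any number of blocks. For fixed $\delta$ it allows degrees of order $n/\log n$. The estimator does not use the $P_{ij}$, and the outcomes may depend arbitrarily on the realized graph. The next result shows that the rate is optimal, and that the standard corrections do not reach it.

\begin{proposition}\label{prop:lower}
Let $\alpha=1/2$, suppose all $D_i\ge2K$, and let $I_i$ indicate that more than half of $N_i$ is treated, so that $1/4\le p_i\le1/2$.
\begin{enumerate}
\item[(i)] On every graph, every estimator has worst-case mean squared error at least $1/(2n)$.
\item[(ii)] Suppose the graph consists of $k$ equal groups with no edges between them. For any $d\le k/2$ controls, the worst-case variance of the oracle $\mor$ is at least $\min_iD_i/(6n)$.
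\item[(iii)] On a disjoint union of equal cliques, every estimator has worst-case mean squared error at least $\vartheta/(4n)$.
\end{enumerate}
\end{proposition}

The models of Corollary~\ref{cor:random} include graphs as in (ii), with $k$ as large as a constant multiple of $n/(D\log n)$. On them, $\mnet$ improves the worst-case variance by a factor of order $D$. The comparison is with Horvitz--Thompson, with the linearization of every estimator in \eqref{eq:tt}, and with every fixed regression adjustment on at most $k/2$ covariates.

\section{Discussion}

Under independent sampling with overlap, the choice of normalization affects a constant in the variance. Under dependence it can affect the rate. Neither the top eigenvalue of a design nor the degree of a network determines how accurately a mean can be estimated.

Our results have several limits. Theorem~\ref{thm:minimax} is optimal over the designs that obey given eigenvalue bounds, and a particular design can be easier, as Theorem~\ref{thm:full} shows. Theorem~\ref{thm:net} gives confidence intervals of length $O(\sqrt{\vartheta/(\delta n)})$ by Chebyshev's inequality, but we have not proved a central limit theorem. Its constants are large, and we have not studied the estimator numerically. Its variance bound needs a correct exposure mapping. However, $\mnet$ keeps the same mean as $\mht$ whenever each outcome depends only on the treatments of the unit and its neighbors. Finally, we do not know whether the factor $1/\log n$ in Corollary~\ref{cor:random} can be removed.

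\appendix

\section{Technical proofs}\label{app}

\subsection{Proofs of Theorems \ref{thm:oracle} and \ref{thm:minimax}}

Both lower bounds come from cluster sampling. Let $h,k$ be positive integers with $hk\le n$, and take $k$ disjoint clusters of size $h$. Drop cluster $j$ with probability $r_j=\frac12\min\{1,\nu_j/h\}$, independently over $j$, and observe every unit that is not dropped. All $p_i$ are at least $1/2$. The eigenvalues of $\Omega$ are $hr_j/(1-r_j)\le\nu_j$ for $j\le k$, followed by zeros, so the design lies in $\mathcal P(\nu)$.

\begin{lemma}\label{lem:cluster}
Let $r=\frac38\min\{1,V_k/h\}$. Under this design, every estimator satisfies
\[
\max_y\E|\tilde\mu-\mu|\ge rh/n,\qquad \max_y\P(|\tilde\mu-\mu|\ge h/n)\ge r/2 .
\]
\end{lemma}

\begin{proof}
We have $\sum_jr_j\ge\frac12\min\{1,V_k/h\}$, and $1-e^{-x}\ge3x/4$ on $[0,1/2]$. So some cluster is dropped with probability at least $r$. Give the clusters independent fair signs as their responses, and set the other responses to zero. On the event that some cluster is dropped, condition on $Z$ and on every sign except that of the first dropped cluster. The estimator is then fixed, while $\mu$ is equally likely to take two values $2h/n$ apart. The conditional mean error is at least $h/n$, and the error is at least $h/n$ with conditional probability at least $1/2$.
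\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
(i) Let $Y=\diag(y)$, and write $w-\mathbf 1=\Omega^{1/2}X$ with $\E XX^\top\preceq I$. Then
\[
n(\mor-\hat\mu_1)=\sum_i(w_i-1)\xi_iy_i=X^\top NU,\qquad N=\Omega^{1/2}YG .
\]
Take a singular value decomposition $N=\sum_{j\le d}\sigma_j(N)u_jv_j^\top$. By Cauchy--Schwarz, $\E|X^\top u_j\,v_j^\top U|\le1$, so $\E|X^\top NU|\le\sum_{j\le d}\sigma_j(N)$.

Horn's inequality \cite[Theorem 3.3.14]{hj} states that $\sum_{j\le d}\sigma_j(AA')\le\sum_{j\le d}\sigma_j(A)\sigma_j(A')$. Since $\|Y\|\le1$ and $GG^\top\preceq\Omega$, we have $\sigma_j(YG)\le\sigma_j(G)\le\sqrt{\nu_j}$. Hence $\sum_{j\le d}\sigma_j(N)\le V_d$.

(ii) Apply Lemma~\ref{lem:cluster} with $k=d$ and $h=\lceil V_d\rceil$, using the cluster indicators as controls. Then $\rho=0$, so $\mor=\mu$, and $rh/n=3V_d/(8n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
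\emph{Lower bound.} Take $h=\lfloor n\epsilon\rfloor+1$, so that $n\epsilon<h\le\min\{n,2n\epsilon\}$. Take $k=\lfloor n/h\rfloor$, so that $1/(4\epsilon)\le k<1/\epsilon$. Since $V_k/k$ is nonincreasing, $V_k\ge V_{\lfloor1/\epsilon\rfloor}/4$. Lemma~\ref{lem:cluster} now gives failure probability at least $3\Psi(\epsilon)/128\ge\Psi(\epsilon)/50$.

\emph{Upper bound.} Since $\Psi$ is nondecreasing in each $\nu_j$, we may take $\nu$ to be the spectrum of the design. Let $\rho^{(d)}=w-\mathbf 1-\xi^{(d)}$, whose covariance has norm $\nu_{d+1}$. Define
\[
A_d=\frac{|y^\top\rho^{(d)}|}{n}+\frac{\|\Pi_dY\rho^{(d)}\|}{\sqrt{nd}},
\]
omitting the second term when $d=0$. Each term has second moment at most $\nu_{d+1}/n$, so $\E A_d^2\le4\nu_{d+1}/n$. For each $d$, dropping the superscript,
\[
w_i(1-\xi_i)-1=\rho_i-\xi_i^2-\rho_i\xi_i .
\]
Multiply by $y_i/n$ and sum. As $\xi^{(\hat d)}$ lies in the range of $\Pi_{\hat d}$ and $\hat d\,\|\xi^{(\hat d)}\|^2\le n$, we get
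\begin{equation}\label{eq:path}
|\msp-\mu|\le\|\xi^{(\hat d)}\|^2/n+A_{\hat d}.
\end{equation}

Let $k=\lfloor2/\epsilon\rfloor$, and let $d_*$ be the largest element of $\mathcal D$ that is at most $k$. By Markov's inequality, the event $\mathcal E=\{\|\xi^{(d_*)}\|^2\le n\epsilon/2\}$ fails with probability at most $2V_k/(n\epsilon)$. On $\mathcal E$ we have $d_*\|\xi^{(d_*)}\|^2\le n$, so $\hat d\ge d_*$. Either $\hat d=d_*$ or $\hat d>2/\epsilon$, and in both cases the first term of \eqref{eq:path} is at most $\epsilon/2$.

We claim that $\sum_{d\in\mathcal D,\,d\ge d_*}\nu_{d+1}\le4\nu_k$. If $d_*$ is the rank of $\Omega$, the sum is zero. Otherwise let $m$ be the largest index with $d_m=d_*$. Then $d_{m+1}>k$, so $\nu_k>2^{-m-1}\nu_1$. Also $\nu_{d_l+1}\le2^{-l}\nu_1$ for every $l$, and summing over $l\ge m$ proves the claim. By Chebyshev's inequality and $k\ge1/\epsilon$,
\[
\P\Bigl(\max_{d\in\mathcal D,\,d\ge d_*}A_d>\frac\epsilon2\Bigr)\le\frac{64\nu_k}{n\epsilon^2}\le\frac{64V_k}{n\epsilon}.
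\]
The total failure probability is at most $66V_k/(n\epsilon)$. Finally, $k\le3\lfloor1/\epsilon\rfloor$ gives $V_k\le3V_{\lfloor1/\epsilon\rfloor}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:full}}

We use the positive semidefinite Grothendieck inequality \cite{nesterov}. If $\Sigma\succeq0$ and $\|v_i\|\le1$ for all $i$, then
\[
\sum_{i,j}\Sigma_{ij}\langle v_i,v_j\rangle\le\frac\pi2\max_{x\in[-1,1]^n}x^\top\Sigma x .
\]
Let $g_i$ be the rows of $G$ and $g_*=\max_i\|g_i\|$. The case $g_*=0$ is trivial. Put $R=g_*\|U\|$, so that $|\xi_i|\le R$ and $\E R^2=\gamma^2$. Then $\P(R>1/2)\le4\gamma^2$. When $R\le1/2$,
\[
\frac{w_i}{1+\xi_i}=1+\frac{\rho_i}{1+\xi_i}=1+\rho_i+\sum_{k\ge1}(-\xi_i)^k\rho_i .
\]
Since $\xi_i^k=\langle g_i^{\otimes k},U^{\otimes k}\rangle$, on this event
\[
|\hat\mu_\infty-\mor|\le\sum_{k\ge1}R^kS_k,\qquad S_k=\Bigl\|\frac1n\sum_i\rho_iy_i\,(g_i/g_*)^{\otimes k}\Bigr\| .
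\]
The inequality above, with $\Sigma=\cov(\rho)/n^2$ and $v_i=y_i(g_i/g_*)^{\otimes k}$, gives $\E S_k^2\le\pi s^2/2$. Therefore
\[
\E\bigl[|\hat\mu_\infty-\mor|\,\mathbf 1\{R\le1/2\}\bigr]\le\sum_{k\ge1}2^{1-k}\E[RS_k]\le\sqrt{2\pi}\,\gamma s .
\]
Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:net}}

The factor $M_i$ has mean one and depends only on treatments outside $N_i\cup\{i\}$. So $\E[w_iM_i]=1$, which proves unbiasedness. It remains to show that
\begin{equation}\label{eq:goal}
\Bigl\|\sum_iy_i(w_iM_i-1)\Bigr\|_2^2\le C\vartheta\|y\|^2/\delta .
\end{equation}
We expand $w_iM_i$ in the orthonormal monomials $\zeta_S=\prod_{j\in S}\zeta_j$. The low-degree terms cancel by the choice of $\phi$, and the high-degree terms of different units are nearly orthogonal. Write $e_i=b_i-q_i$ and $\eta=\max_i\|q_i\|$. The Gram matrix of the $e_i$ has norm $\vartheta$, and $\eta\le1/32$.

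\paragraph{Two facts about tensors.}
For a tensor $T$ of order $m$, let
\[
J(T)=\frac1{\sqrt{m!}}\sum_{j_1,\dots,j_m\text{ distinct}}T_{j_1\cdots j_m}\zeta_{j_1}\cdots\zeta_{j_m}.
\]
Call $T$ \emph{diagonal-free} if it vanishes whenever an index is repeated.
\begin{enumerate}
\item[(T1)] $\|J(T)\|_2\le\|T\|$, and $J$ is an isometry on symmetric diagonal-free tensors. Tensors of different orders have orthogonal images.
\item[(T2)] If vectors $u_i$ have a Gram matrix of norm at most $\beta$, then $\|\sum_iu_i\otimes t_i\|^2\le\beta\sum_i\|t_i\|^2$ for all vectors $t_i$.
\end{enumerate}
For (T1), collect the $m!$ orderings of each set and apply Cauchy--Schwarz. For (T2), expand the $t_i$ in an orthonormal basis. Fact (T2) also holds with $u_i$ in any other fixed position of the tensor product.

\paragraph{Close pairs.}
Call $i$ and $j$ \emph{close} if $|N_i\cap N_j|>\sqrt{D_iD_j}/16$. Each unit is close to itself. If $j$ is close to $i$, then $\langle e_j,b_i\rangle>1/16-\eta\ge1/32$. Since $\sum_j\langle e_j,b_i\rangle^2\le\vartheta$,
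\begin{equation}\label{eq:close}
\text{each unit is close to at most }1024\,\vartheta\text{ units.}
\end{equation}

\paragraph{The expansion.}
Let $\chi_{ia}=\binom{D_i}{a}^{-1/2}\sum_{S\subseteq N_i,\,|S|=a}\zeta_S$. By Assumption~\ref{as:net},
\[
w_i=\sum_{a=0}^{D_i}(c_{ia}+c'_{ia}\zeta_i)\chi_{ia},\qquad\sum_a(c_{ia}^2+c_{ia}'^2)=\frac1{p_i}\le\frac1\delta .
\]
Put $\kappa_{ia}^2=\prod_{l=0}^{a-1}D_i/(D_i-l)$. The diagonal-free part of $b_i^{\otimes a}$ has norm $1/\kappa_{ia}$, and $H_a(b_i)=\sqrt{a!}\,\chi_{ia}/\kappa_{ia}$. Hence $W_{ia}=c_{ia}\kappa_{ia}/\sqrt{a!}$. Because $D_i\ge2K$,
\begin{equation}\label{eq:kappa}
\kappa_{ia}^2/\kappa_{ia'}^2\le2^{a-a'}\qquad(0\le a'\le a\le K).
\end{equation}
Let $R=2/\sqrt\delta$. By Cauchy--Schwarz and \eqref{eq:kappa},
\[
\sum_{a=1}^K|W_{ia}|R^{-a}\le\delta^{-1/2}(e^{\delta/2}-1)^{1/2}\le1 .
\]
The recursion $\phi_{i0}=1$, $\phi_{ik}=-\sum_{a=1}^kW_{ia}\phi_{i,k-a}$ then gives the first bound below by induction. The constraint in \eqref{eq:theta} gives the second:
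\begin{equation}\label{eq:phi}
|\phi_{ik}|\le R^k\quad(k\le K),\qquad (K+1)R^2\eta^2\le1/16 .
\end{equation}
Since $\|H_k(q_i)\|_2^2\le k!\,\eta^{2k}$, it follows that
\begin{equation}\label{eq:size}
\|\phi_{ik}H_k(q_i)\|_2^2\le16^{-k}\qquad(k\le K).
\end{equation}

For $0\le a\le D_i$ and $0\le k\le K$, define
\[
F_{iak}=c_{ia}\phi_{ik}\,\chi_{ia}H_k(q_i),\qquad F'_{iak}=c'_{ia}\phi_{ik}\,\zeta_i\chi_{ia}H_k(q_i).
\]
For fixed $i$ these terms are orthogonal, their sum is $w_iM_i$, and $F_{i00}=1$. We split the other terms into four groups and prove the bound \eqref{eq:goal} for each group.

\paragraph{Group 1: the terms $F_{iak}$ with $1\le a+k\le K$.}
Fix $m=a+k$. Since $b_i$ and $q_i$ have disjoint supports,
\[
\sum_{k=0}^mF_{i,m-k,k}=\sqrt{m!}\sum_{k=0}^mW_{i,m-k}\,\phi_{ik}\,J\bigl(q_i^{\otimes k}\otimes b_i^{\otimes(m-k)}\bigr).
\]
By the definition of $\phi$, we have $\sum_kW_{i,m-k}\phi_{ik}=0$. So we may subtract $q_i^{\otimes m}$ from each tensor, and the differences telescope:
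\[
q_i^{\otimes k}\otimes b_i^{\otimes(m-k)}-q_i^{\otimes m}=\sum_{l=k}^{m-1}q_i^{\otimes l}\otimes e_i\otimes b_i^{\otimes(m-1-l)} .
\]
The group therefore contributes $\sum_{0\le k\le l<m\le K}X_{klm}$, where
\[
X_{klm}=\sqrt{m!}\;J\Bigl(\sum_iy_iW_{i,m-k}\,\phi_{ik}\;q_i^{\otimes l}\otimes e_i\otimes b_i^{\otimes(m-1-l)}\Bigr).
\]
Replacing $b_i^{\otimes(m-1-l)}$ by its diagonal-free part does not change $J$. Apply (T1), then (T2) with $u_i=e_i$, and then \eqref{eq:kappa} and \eqref{eq:phi}:
\begin{align*}
\|X_{klm}\|_2^2&\le\vartheta\sum_iy_i^2c_{i,m-k}^2\,\frac{m!}{(m-k)!}\,\frac{\kappa_{i,m-k}^2}{\kappa_{i,m-1-l}^2}\,R^{2k}\eta^{2l}\\
&\le2\vartheta\,(KR^2\eta^2)^k(2\eta^2)^{l-k}\sum_iy_i^2c_{i,m-k}^2
\ \le\ 2\vartheta\,16^{-l}\sum_iy_i^2c_{i,m-k}^2 .
\end{align*}
For fixed $k$ and $l$ these variables are orthogonal in $m$, so $\|\sum_mX_{klm}\|_2\le4^{-l}\sqrt{2\vartheta/\delta}\,\|y\|$. Summing over $k\le l$ gives the required bound, as $\sum_l(l+1)4^{-l}<2$.

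\paragraph{Group 2: the terms $F'_{iak}$ with $a+k\le K$.}
We first bound the Gram matrix of $(\zeta_i\chi_{ia})_i$ for fixed $a\le K$. Its entries lie in $[0,1]$. An off-diagonal entry vanishes unless $i$ and $j$ are adjacent and $a\ge1$. In that case, with $h=|N_i\cap N_j|\le\min\{D_i,D_j\}-1$, it equals
\[
\frac{\binom{h}{a-1}}{\sqrt{\binom{D_i}{a}\binom{D_j}{a}}}
=\frac{a}{\sqrt{D_iD_j}}\cdot\frac{\binom{h}{a-1}}{\sqrt{\binom{D_i-1}{a-1}\binom{D_j-1}{a-1}}}
\le\frac{a}{\sqrt{D_iD_j}}\Bigl(\frac{2h}{\sqrt{D_iD_j}}\Bigr)^{a-1}.
\]
If $i$ and $j$ are not close, this is at most $1/\sqrt{D_iD_j}$. So the Gram matrix is entrywise at most the normalized adjacency matrix, which has norm one, plus the indicator matrix of close pairs. By \eqref{eq:close}, its norm is at most $1+1024\vartheta\le C\vartheta$.

Let $T_{ia}$ be the symmetric diagonal-free tensor with $J(T_{ia})=\zeta_i\chi_{ia}$. By (T1), these tensors have the same Gram matrix. Disjointness of supports gives
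\[
F'_{iak}=c'_{ia}\phi_{ik}\sqrt{\frac{(a+k+1)!}{(a+1)!}}\;J\bigl(T_{ia}\otimes q_i^{\otimes k}\bigr).
\]
The ratio of factorials is at most $(K+1)^k$. By (T1), (T2) and \eqref{eq:phi},
\[
\Bigl\|\sum_iy_iF'_{iak}\Bigr\|_2^2\le C\vartheta\,16^{-k}\sum_iy_i^2c_{ia}'^2 .
\]
Sum over $a$ by orthogonality, and then over $k$ by the triangle inequality.

\paragraph{Group 3: all terms with $a+k>K$ and $k>L$.}
By \eqref{eq:size}, the sum of these terms for unit $i$ has squared norm at most $\delta^{-1}\sum_{k>L}16^{-k}\le1/(\delta n)$. By the triangle inequality, the group contributes a norm of at most $\sum_i|y_i|/\sqrt{\delta n}\le\|y\|/\sqrt\delta$.

\paragraph{Group 4: all terms with $a+k>K$ and $k\le L$.}
Let $\Gamma_i$ be the sum of these terms for unit $i$. By \eqref{eq:size}, $\|\Gamma_i\|_2^2\le2/\delta$. Every monomial $\zeta_S$ in $\Gamma_i$ satisfies
\[
a=|S\cap N_i|\ge3L+1\ge2L+2,\qquad|S\setminus N_i|\le L+1 .
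\]
Suppose $i$ and $j$ are not close, and label them so that $D_i\ge D_j$. Then $|N_i\cap N_j|\le D_i/16$. If $\zeta_S$ also occurs in $\Gamma_j$, then $|S\setminus N_j|\le L+1$, so at least $a/2$ elements of $S\cap N_i$ lie in $N_j$.

Draw $a$ elements of $N_i$ uniformly without replacement. Any specified $\lceil a/2\rceil$ of the draws all lie in $N_j$ with probability at most $16^{-a/2}$. So the fraction of $a$-subsets of $N_i$ with at least $a/2$ elements in $N_j$ is at most $2^a16^{-a/2}=2^{-a}\le n^{-2}$.

Given $S\setminus N_i$, the coefficient of $\zeta_S$ in $\Gamma_i$ depends on $S\cap N_i$ only through its size. The monomials shared with $\Gamma_j$ therefore carry at most a fraction $n^{-2}$ of $\|\Gamma_i\|_2^2$, and $|\E\Gamma_i\Gamma_j|\le2/(\delta n)$. For close pairs we use $|\E\Gamma_i\Gamma_j|\le2/\delta$. By \eqref{eq:close}, the Gram matrix of the $\Gamma_i$ has absolute row sums at most $2(1+1024\vartheta)/\delta$, and this bounds its norm.

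Adding the four groups proves \eqref{eq:goal}. \qed

\subsection{Proofs of Corollary \ref{cor:random} and Proposition \ref{prop:lower}}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Let $A$ be the adjacency matrix, and set $P_{ii}=0$. For small $c$ we have $P_{ij}\le1/2$. By Chernoff's bound, with probability tending to one, $D_i\ge\E D_i/2\ge2K$ for all $i$. On this event put
\[
Q_{ij}=\frac{(1-A_{ij})P_{ij}}{(1-P_{ij})\sqrt{D_i}} .
\]
This matrix vanishes on the edges and on the diagonal, and $\|q_i\|^2\le4\sum_jP_{ij}^2/D_i\le8\max_jP_{ij}$. So it is feasible in \eqref{eq:theta} when $c$ is small. Moreover,
\[
B-Q=\diag(D_i^{-1/2})\,X,\qquad X_{ij}=\frac{A_{ij}-P_{ij}}{1-P_{ij}} .
\]
The matrix $X$ is symmetric, and its entries above the diagonal are independent and centered. They satisfy $|X_{ij}|\le1$ and $\sum_j\E X_{ij}^2\le2D$. By \cite[Corollary 3.12 and Remark 3.13]{bvh}, any such matrix has $\|X\|\le C(\sqrt D+\sqrt{\log n})$ with probability at least $1-1/n$. Hence $\vartheta\le\|X\|^2/\min_iD_i\le CC_0$, and Theorem~\ref{thm:net} applies.
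\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) If the $y_i$ are independent fair signs, the Bayes risk is $\sum_i(1-p_i)/n^2\ge1/(2n)$.

(ii) Here $I_i=\mathbf 1\{\chi_{i1}>0\}$. The variable $\chi_{i1}$ is symmetric, with second moment one and fourth moment at most three. So $\E[w_i\chi_{i1}]\ge\E|\chi_{i1}|\ge1/\sqrt3$.

For a group $g$, let $X_g=\sum_{i\in g}(w_i-1)$. Its covariance with $\sum_{j\in g}\zeta_j$ is at least $\sum_{i\in g}\sqrt{D_i/3}$. By Cauchy--Schwarz,
\[
\var(X_g)\ge v:=\frac{n\min_iD_i}{3k}.
\]
The $X_g$ are independent, so their squared multiple correlations with the controls sum to at most $d$. Their residual variances therefore sum to at least $(k-d)v$. Now give the groups independent fair signs as responses. The average of $\var(\mor)$ over these signs is that sum divided by $n^2$, which is at least $\min_iD_i/(6n)$.

(iii) For cliques of size $m$, taking $Q=0$ gives $\vartheta\le m-1$. With probability at least $1/4$, a given clique has at most $(m-1)/2$ treated units, and then none of its units is exposed. With one fair sign per clique, the Bayes risk is at least $\frac nm\cdot\frac14\cdot\frac{m^2}{n^2}=m/(4n)$.
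\end{proof}

\end{document}
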